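# Mixtures of *g* Priors That Are Coherent Across Sample Sizes

Claude

*Autonomous unpublished manuscript*

A mixture of *g* priors is rebuilt whenever a case is added, because both the design matrix and the prior on *g* may change with the sample size *n*. We ask when the successive priors are conditional distributions of a single prior. We consider two or more predictors, with the priors on *g* specified in advance. For fixed *g* priors and for the Zellner–Siow, hyper-*g*, and hyper-*g*/*n* priors, no nontrivial law for the future predictors makes this true. For exchangeable predictors we find all nontrivial solutions, without moment or density assumptions. The parameter *g* must be a scale mixture of chi-squared variables with $n+p_\gamma+c$ degrees of freedom, where $p_\gamma$ is the model size, and the predictors must follow a normal–inverse-Wishart law. One such family has closed-form Bayes factors, contains the hyper-*g* density, and tends to the Zellner–Siow prior. For normal predictors, the same form with $n-1$ degrees of freedom characterizes the Bayes factors that are martingales in the successive values of $R^2$ under the null. Over arbitrary fixed designs, a Zellner–Siow test of the null model can be sampled to a foregone conclusion exactly when it involves one or two predictors.

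KEY WORDS: Bayes factor; Exchangeability; Hyper-*g* prior; Model selection; Optional stopping; Zellner–Siow priors.

## 1. INTRODUCTION

Consider responses $y_1,y_2,\dots$ with predictor vectors $\mathbf x_1,\mathbf x_2,\dots\in\mathbb R^p$. A subset $\gamma$ of the predictors, of size $p_\gamma$, defines the model

$$\mathcal M_\gamma:\quad y_i=\alpha+\mathbf x_{i\gamma}^T\boldsymbol\beta_\gamma+\epsilon_i,$$

with independent $\mathrm N(0,1/\phi)$ errors. Let $\bar{\mathbf x}_n$ be the mean of the first $n$ rows, let

$$\mathbf S_n=\sum_{i\le n}(\mathbf x_i-\bar{\mathbf x}_n)(\mathbf x_i-\bar{\mathbf x}_n)^T,$$

and let $\mathbf S_{n\gamma}$ be the submatrix indexed by $\gamma$. A mixture of Zellner's (1986) *g* priors takes $p(\alpha,\phi)\propto1/\phi$ and gives $\boldsymbol\theta_\gamma=\phi^{1/2}\boldsymbol\beta_\gamma$ the independent prior

$$\Pi_{n\gamma}=\int_0^\infty \mathrm N(\mathbf 0,\,g\,\mathbf S_{n\gamma}^{-1})\,\pi_{n\gamma}(dg).\tag{1}$$

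Liang, Paulo, Molina, Clyde, and Berger (2008) showed that a proper prior on $g$ has to change with $n$ if the null model is to be selected consistently. They accordingly rescaled their hyper-*g* prior by $n$, a scaling already present in the prior of Zellner and Siow (1980). Bayarri, Berger, Forte, and García-Donato (2012) added the requirement that (1) have a proper limit. Both requirements are asymptotic, and neither restricts how the priors at $n$ and $n+1$ are related.

Probability theory does restrict it. An analyst who would use (1) at every sample size has stated a conditional distribution of $\boldsymbol\theta_\gamma$ given $n$ rows for every $n$. Can these statements come from one joint distribution, and if so, how must the prior on $g$ depend on $n$?

The dependence of (1) on the design is a familiar objection. Grünwald and van Ommen (2017) remark that it requires the final design to be known in advance. De Heide and Grünwald (2021) count the *g* prior among those for which calibration under optional stopping cannot be formulated. Lindon, Ham, Tingley, and Bojinov (2024) obtain exact sequential tests by fixing the prior covariance beforehand, so that the Bayes factor is no longer a function of $R^2$ alone. On the other hand, West (2003) and Liang, Mukherjee, and West (2007) explain that predictors may legitimately inform a prior on the coefficients, and they relate *g* priors to limits of factor models. To our knowledge, the families (1) that are compatible across sample sizes have not been determined.

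In this article we determine them for $p\ge2$ and exchangeable rows. The result is related in spirit to predictive characterizations of Bayesian models (see Fortini and Petrone 2024) and to the characterization of the normal–Wishart prior by Geiger and Heckerman (2002). Here, however, neither a sampling model nor a form of predictive distribution is assumed for the rows. Both follow from (1).

Section 2 defines coherence and shows that the standard priors lack it. Section 3 gives the characterization and a coherent version of the hyper-*g* prior. Section 4 treats consistency, Section 5 treats optional stopping, and Section 6 discusses limitations. The longer proofs are in the appendixes.

## 2. ZELLNER'S *g* PRIORS IN A GROWING SAMPLE

### 2.1 Null-Based Bayes Factors

Write $q=p_\gamma$, let $R^2$ be the coefficient of determination of $\mathcal M_\gamma$, and put $r=R^2/(1-R^2)$. For fixed $g$, the Bayes factor against the null model $\mathcal M_N$ is (Liang et al. 2008, eq. 6)

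$$L_n(g)=(1-R^2)^{-(n-1)/2}\,(1+g)^{-q/2}\Big(1+\frac r{1+g}\Big)^{-(n-1)/2}.\tag{2}$$

Under (1) it is $\int L_n(g)\,\pi_{n\gamma}(dg)$. Centering the predictors only translates $\alpha$, whose prior is flat. The whole dependence of the prior on the sample is therefore in (1).

### 2.2 Coherence

Fix initial rows $\mathbf x_1,\dots,\mathbf x_m$ with $\mathbf S_m$ nonsingular. A *family* is a collection of probability measures $\pi_{n\gamma}$ on $(0,\infty)$, one for each $n\ge m$ and each nonnull model. These may depend on the initial rows, but not on later rows or on the responses. When the model is understood, $g_n$ denotes a variable with law $\pi_{n\gamma}$. In identities in law, written $\overset d=$, the factors of a product are independent.

A *predictor law* $P$ is a distribution for $(\mathbf x_i)_{i>m}$. It is *nontrivial* if $P(\mathbf x_{m+1}=\bar{\mathbf x}_m)<1$. Let $\mathcal F_n$ be the $\sigma$-field generated by the first $n$ rows.

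*Definition.* A family is *coherent under $P$* if each nonnull model admits a joint law for $\boldsymbol\theta_\gamma$ and the rows under which the rows have law $P$ and $\boldsymbol\theta_\gamma\mid\mathcal F_n\sim\Pi_{n\gamma}$ for all $n\ge m$.

The same $P$ is used for all models. This expresses the usual convention that the predictors alone do not change the model probabilities. Coherence implies

$$\mathbb E[\Pi_{n+1,\gamma}\mid\mathcal F_n]=\Pi_{n\gamma},\tag{3}$$

and our necessity arguments use only (3).

Define the standardized new row and its contraction into the unit ball by

$$\mathbf z_{n\gamma}=\Big(\frac n{n+1}\Big)^{1/2}\mathbf S_{n\gamma}^{-1/2}(\mathbf x_{n+1}-\bar{\mathbf x}_n)_\gamma,\qquad \mathbf w_{n\gamma}=\frac{\mathbf z_{n\gamma}}{(1+\|\mathbf z_{n\gamma}\|^2)^{1/2}}.$$

The *symmetrized* law of a vector is its law after multiplication by an independent random sign.

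*Lemma 1.* Suppose that (3) holds. Then, almost surely, for every unit vector $\mathbf u$,

$$g_n\overset d=g_{n+1}\{1-(\mathbf u^T\mathbf w_{n\gamma})^2\},\tag{4}$$

where $\mathbf w_{n\gamma}$ has its conditional law given $\mathcal F_n$. Moreover, the symmetrized conditional law of $\mathbf z_{n\gamma}$ is nonrandom and spherically symmetric.

*Proof.* Drop the subscript $\gamma$. The update $\mathbf S_{n+1}=\mathbf S_n^{1/2}(\mathbf I+\mathbf z_n\mathbf z_n^T)\mathbf S_n^{1/2}$ gives

$$\mathbf S_n^{1/2}\mathbf S_{n+1}^{-1}\mathbf S_n^{1/2}=\mathbf I-\mathbf w_n\mathbf w_n^T.$$

Almost surely, the characteristic functions of the two sides of (3) agree at all rational arguments, and hence at all arguments. Evaluating them at $(2s)^{1/2}\mathbf S_n^{1/2}\mathbf u$ equates the Laplace transforms of the two sides of (4).

We next need a cancellation rule. If $g>0$ and $V,V'\in(0,1]$, then

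$$gV\overset d=gV'\quad\Longrightarrow\quad V\overset d=V'.\tag{5}$$

Indeed, $\mathbb Eg^{is}\ne0$ for small real $s$. Thus $\mathbb EV^\zeta-\mathbb EV'^\zeta$ vanishes on a segment of the imaginary axis. This function is continuous for $\operatorname{Re}\zeta\ge0$ and analytic in the interior, so it vanishes identically by the reflection principle.

By (4) and (5), the conditional law of $(\mathbf u^T\mathbf w_n)^2$ depends on neither $\mathbf u$ nor the past. Hence $\mathbb E[\cos(\mathbf t^T\mathbf w_n)\mid\mathcal F_n]$ is a nonrandom function of $\|\mathbf t\|$. This proves the last assertion for $\mathbf w_n$, and so for $\mathbf z_n$. ∎

### 2.3 Incoherence of the Standard Choices

For the hyper-*g* prior the difficulty is easy to see. Since $\mathbf S_n$ increases and the law of $g$ is fixed, an analyst knows before seeing the next row that the prior can only move toward zero. Scaling $g$ by $n$ removes this certain drift, but it does not restore coherence.

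*Theorem 1.* Let $p\ge2$, and suppose that under the full model $g_m\overset d=k\,g_{m+1}$ for some constant $k$. Then the family is not coherent under any nontrivial predictor law, exchangeable or not.

*Proof.* Suppose that it is coherent. By (4), $g_m$ is stochastically no larger than $g_{m+1}$, so $k\le1$. By (5), $(\mathbf u^T\mathbf w_m)^2=1-k$ almost surely for each unit vector $\mathbf u$. By continuity this holds simultaneously for all $\mathbf u$. Taking $\mathbf u$ orthogonal to $\mathbf w_m$ gives $k=1$, and then $\mathbf w_m=\mathbf 0$ almost surely. ∎

The theorem covers every deterministic choice of $g$, including $n$, $p^2$, and $\max(n,p^2)$. It also covers the Zellner–Siow, hyper-*g*, and hyper-*g*/*n* priors.

## 3. COHERENT MIXTURES OF *g* PRIORS

### 3.1 Characterization

Our main result identifies the prior on $g$ and the predictor law together. We write $\mathrm W_p(d,\mathbf A)$ for the Wishart distribution with mean $d\mathbf A$.

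*Theorem 2.* Let $p\ge2$, and let $P$ be exchangeable and nontrivial. A family is coherent under $P$ if and only if both of the following hold for some constant $c>-m-1$.

(a) For each nonnull model there is a positive variable $\tau_\gamma$, whose law does not depend on $n$, such that

$$g_n\overset d=\tau_\gamma\,\chi^2_{\,n+p_\gamma+c}\qquad\text{for all }n\ge m.\tag{6}$$

(b) Under $P$, the rows are independent $\mathrm N(\boldsymbol\eta,\boldsymbol\Sigma)$ given $(\boldsymbol\eta,\boldsymbol\Sigma)$, where

$$\boldsymbol\eta\mid\boldsymbol\Sigma\sim\mathrm N(\bar{\mathbf x}_m,\boldsymbol\Sigma/m),\qquad\boldsymbol\Sigma^{-1}\sim\mathrm W_p(m+p+c,\ \mathbf S_m^{-1}).\tag{7}$$

*Proof of sufficiency.* Draw $\tau_\gamma$ independently of $(\boldsymbol\eta,\boldsymbol\Sigma)$ and the rows. Given all of these, let

$$\boldsymbol\theta_\gamma\sim\mathrm N(\mathbf 0,\ \tau_\gamma\boldsymbol\Sigma_\gamma^{-1}),\tag{8}$$

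where $\boldsymbol\Sigma_\gamma$ is the submatrix of $\boldsymbol\Sigma$ indexed by $\gamma$. By conjugacy, (7) holds given $\mathcal F_n$ with $n$ in place of $m$. Hence $\boldsymbol\Sigma_\gamma^{-1}\mid\mathcal F_n\sim\mathrm W_{p_\gamma}(d,\mathbf S_{n\gamma}^{-1})$ with $d=n+p_\gamma+c$, and

$$\mathbb E[e^{i\mathbf t^T\boldsymbol\theta_\gamma}\mid\mathcal F_n]=\mathbb E\big[\exp(-\tfrac12\tau_\gamma\chi^2_d\ \mathbf t^T\mathbf S_{n\gamma}^{-1}\mathbf t)\mid\mathcal F_n\big].$$

This is the characteristic function of (1) with mixing law (6). ∎

Necessity is proved in Appendix A. We note three consequences.

First, each family in the theorem arises from the single prior (8), which is a mixture of *g* priors built on the population covariance. The chi-squared factor is the remaining uncertainty about that covariance. Because $g_n/n\to\tau_\gamma$ in law, the growth of $g$ at rate $n$ is a conclusion and need not be imposed.

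Second, the degrees of freedom rise by exactly one per case and one per included predictor. They are identifiable, because the limit of $g_n/n$ fixes the law of $\tau_\gamma$, and $\tau_\gamma\chi^2_d$ is strictly stochastically increasing in $d$. The mixing law of Maruyama and George (2011) has the form $\tau\chi_d^2$, but its $d$ decreases with $p_\gamma$, so it fails (a) across models. The recommended robust prior of Bayarri et al. (2012) fails (a) because it bounds $g$ away from zero.

Third, the analyst must be certain that the predictors are jointly normal. No family is coherent under an exchangeable law for predictors that include a nonconstant indicator, or a variable together with its square. The crime and ozone examples of Liang et al. (2008) have predictors of these two kinds.

### 3.2 Coherent Hyper-*g* Priors

Take $\tau_\gamma=1/\chi^2_{a-2}$ with $a>2$. Then (6) becomes

$$\frac g{1+g}\sim\mathrm{Beta}\Big(\frac d2,\ \frac a2-1\Big),\qquad d=n+p_\gamma+c.\tag{9}$$

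Setting $d=2$ gives exactly the hyper-*g* density. When $a=3$ and $n\to\infty$, $g/n$ tends in law to $1/\chi^2_1$, which is the Zellner–Siow specification. The two priors compared by Liang et al. (2008) are thus a small-sample member and the limit of one sequence. (For $p_\gamma\ge3$ the value $d=2$ is formal, since Theorem 2 requires $d>p_\gamma-1$.)

With $t=g/(1+g)$, expression (2) equals $(1-t)^{q/2}(1-tR^2)^{-(n-1)/2}$. Euler's integral then gives

$$\mathrm{BF}[\mathcal M_\gamma:\mathcal M_N]=\frac{B\big(\frac d2,\frac{q+a}2-1\big)}{B\big(\frac d2,\frac a2-1\big)}\ {}_2F_1\Big(\frac{n-1}2,\frac d2;\frac{d+q+a}2-1;R^2\Big).\tag{10}$$

Beta priors on the shrinkage factor, and integrals of this kind, are known (Maruyama and George 2011; Ley and Steel 2012; Li and Clyde 2018). What Theorem 2 supplies is the exact dependence of $d$ on $n$ and $p_\gamma$.

## 4. CONSISTENCY

### 4.1 Information Paradox

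Let $n\ge q+2$. The Bayes factor diverges as $R^2\to1$ exactly when $\mathbb E(1+g_n)^{(n-1-q)/2}=\infty$ (Liang et al. 2008, thm. 2 and its proof). Under (6) this means $\mathbb E\tau_\gamma^{(n-1-q)/2}=\infty$. For (9) the condition is $a\le n-q+1$, which always holds when $2<a\le3$.

### 4.2 Model Selection Consistency

Every family of the form (6) is consistent, whether or not the predictors are normal.

*Theorem 3.* Let $p$ be fixed, let the design be nonrandom and of full rank, and let the true model $\mathcal M_\gamma$ have a fixed positive prior probability. For each $\mathcal M_{\gamma'}$ that does not contain it, assume that the squared distance from the true mean vector to $\mathcal M_{\gamma'}$, divided by $n$, has a limit $b_{\gamma'}\in(0,\infty)$. Then under (6), $p(\mathcal M_\gamma\mid\mathbf Y)\to1$ in probability. This includes the case $\mathcal M_\gamma=\mathcal M_N$.

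*Proof.* We follow the division into cases in Liang et al. (2008, app. B). Let $I_\gamma\le1$ be the prior expectation of the product of the last two factors in (2), with $I_N=1$. In terms of residual sums of squares,

$$\mathrm{BF}[\mathcal M_{\gamma'}:\mathcal M_\gamma]=\Big(\frac{\mathrm{RSS}_\gamma}{\mathrm{RSS}_{\gamma'}}\Big)^{(n-1)/2}\frac{I_{\gamma'}}{I_\gamma}.\tag{11}$$

We have $\mathrm{RSS}_{\gamma'}/n\to1/\phi+b_{\gamma'}$ in probability, with $b_{\gamma'}=0$ when $\gamma'\supseteq\gamma$. If $\gamma$ is nonnull, then $r_{\gamma'}\to\phi b_N\in(0,\infty)$ for every $\gamma'\supseteq\gamma$. Also, for some $\varepsilon>0$, the event $\varepsilon n\le1+g_n\le n/\varepsilon$ eventually has prior probability at least $1/2$. Thus $1/I_\gamma=O_P(n^{p_\gamma/2})$, which is trivially true for the null model as well.

If $\gamma'\not\supseteq\gamma$, the first factor in (11) decays exponentially, and (11) tends to 0.

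If $\gamma'\supsetneq\gamma$, the first factor is $O_P(1)$. For nonnull $\gamma$, Bernoulli's inequality gives

$$I_{\gamma'}\le\Big\{\frac{p_{\gamma'}}{(n-1)r_{\gamma'}}\Big\}^{p_{\gamma'}/2}=O_P(n^{-p_{\gamma'}/2}).$$

For null $\gamma$, we have $I_{\gamma'}\le\mathbb E(1+g_n)^{-p_{\gamma'}/2}\to0$. In both cases (11) tends to 0. ∎

## 5. OPTIONAL STOPPING

We now fix one model with $q\ge1$ predictors and follow its Bayes factor $\mathrm{BF}_n$ against $\mathcal M_N$ for $n\ge q+2$. The prior is rebuilt at every $n$.

### 5.1 Normal Predictors

Let $\mathcal G_n$ be generated by the successive coefficients of determination $R^2_{q+2},\dots,R^2_n$. A frequentist requirement leads to the same chi-squared form as Theorem 2.

*Theorem 4.* Let the rows be iid nonsingular normal, and let the responses be iid normal and independent of the rows, with arbitrary parameter values. Then $(\mathrm{BF}_n,\mathcal G_n)$ is a martingale if and only if $g_n\overset d=\tau\chi^2_{n-1}$ for a positive $\tau$ whose law does not depend on $n$. In that case, for every $K>0$,

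$$\Pr\big(\sup_n\mathrm{BF}_n\ge K\big)\le1/K.\tag{12}$$

*Proof.* Suppose that $g_n\overset d=\tau\chi^2_{n-1}$. Let $Q$ be the law of the data when the rows are standard normal, $\alpha=0$, $\phi=1$, and $\boldsymbol\theta\mid\tau\sim\mathrm N(\mathbf 0,\tau\mathbf I)$.

Given the design and $\boldsymbol\theta$, the law of $R_n^2$ depends only on $\boldsymbol\theta^T\mathbf S_n\boldsymbol\theta$. This quantity has law $\tau\chi^2_q\chi^2_{n-1}$ under $Q$ and law $g_n\chi^2_q$ under (1), and these laws coincide. Under a fixed *g* prior the $F$ statistic is $1+g$ times a central $F$ variable, and the resulting density ratio is (2). Therefore $\mathrm{BF}_n$ is the likelihood ratio of $Q$ to the null based on $R_n^2$.

It is also the likelihood ratio on $\mathcal G_n$, by the sufficiency and invariance argument of Hall, Wijsman, and Ghosh (1965). Given the sample mean and covariance of $(\mathbf x,y)$, a normal data matrix is uniform on an orbit of the orthogonal maps that fix $\mathbf 1_n$. Two values of these statistics with the same $R_n^2$ differ by separate affine maps of $\mathbf x$ and $y$. Such maps preserve every $R_k^2$. The conditional law of the earlier $R_k^2$ given $R_n^2$ is thus the same under $Q$ and the null. The martingale property follows, and Ville's inequality gives (12).

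For the converse, fix $A\in\mathcal G_n$ and an independent $V\sim\mathrm{Beta}((n-1)/2,1/2)$. Put

$$f(g)=\mathbb E\big[\{L_{n+1}(g)-L_n(gV)\}1_A\big].$$

This function is bounded, and it is continuous by Scheffé's theorem. Since $V\chi^2_n\overset d=\chi^2_{n-1}$, the first part gives $\mathbb Ef(\tau\chi_n^2)=0$ for every constant $\tau>0$. Uniqueness of Laplace transforms gives $f\equiv0$.

If $\mathrm{BF}_n$ is a martingale, then $g_n$ and $g_{n+1}V$ therefore induce the same law for the $F$ statistic. The characteristic function of the logarithm of a central $F$ variable has no zeros, so $g_n\overset d=g_{n+1}V$. Lemma A.1 completes the proof. ∎

For $\tau=1/\chi^2_{a-2}$, the law $Q$ puts a $\mathrm{Beta}(q/2,a/2-1)$ prior on the population squared multiple correlation. This links (10), with $d=n-1$, to Bayesian analyses of correlation under joint normality (Tiwari, Chib, and Jammalamadaka 1989; Ly, Verhagen, and Wagenmakers 2016).

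The choice $d=n-1$ corresponds to $c=-1-q$. A family satisfying Theorem 2 can therefore have the martingale property at only one model size. Taking $d=n-1$ in every model gives (12) for each of them, but gives up a common predictor law.

### 5.2 Arbitrary Designs

Without an assumption on the rows, protection against optional stopping depends on the dimension.

*Theorem 5.* Let the responses be iid normal and the design nonrandom. Consider those $n\ge q+2$ at which the design has full rank and the prior is defined.

(a) For the Zellner–Siow prior and for (9), if $q\ge3$, then $\Pr(\sup_n\mathrm{BF}_n\ge K)\to0$ as $K\to\infty$, uniformly over designs.

(b) For these priors, if $q\le2$, there is a design for which $\limsup_n\mathrm{BF}_n=\infty$ almost surely.

(c) For the hyper-*g* and hyper-*g*/*n* priors, such a design exists for every $q\ge1$.

The proof is in Appendix B. The designs in (b) and (c) have rows of rapidly increasing size.

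## 6. DISCUSSION

With at least two predictors and exchangeable rows, coherence fixes how the prior on $g$ evolves. The analyst chooses the law of $\tau_\gamma$, which describes effect sizes in the population, and one constant $c$. The prior (9) with $a=3$ is a natural choice. It keeps the closed form of the hyper-*g* prior, resolves the information paradox, is consistent under the null, and has the Zellner–Siow prior as its limit. When the predictors are known not to be normal, Theorem 2 shows that no advance choice of the priors on $g$ can give exchangeable coherence.

Several questions remain. Theorems 1 and 2 do not cover $p=1$, or priors on $g$ that depend on the accumulating rows. They concern exact coherence and do not measure how far a given prior is from it. The sharp bound (12) is proved only for normal predictors, and we do not know the best bound for general iid predictors.

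## APPENDIX A: PROOF FOR THEOREM 2

*Lemma A.1.* Suppose that positive variables satisfy $g_n\overset d=g_{n+1}V_n$, where $V_n\sim\mathrm{Beta}(d_n/2,1/2)$ and $d_{n+1}=d_n+1$. Then $g_n\overset d=\tau\chi^2_{d_n}$ for a single positive $\tau$.

*Proof.* Iteration gives $g_n\overset d=(g_N/N)(NV)$ with $V\sim\mathrm{Beta}(d_n/2,(N-n)/2)$. As $N\to\infty$, $NV\to\chi^2_{d_n}$ in law. The characteristic function of $\log\chi^2_{d_n}$ has no zeros, so that of $\log(g_N/N)$ converges pointwise to a continuous function. By Lévy's theorem, $g_N/N$ converges in law to a positive $\tau$, and the claim follows. ∎

Now assume coherence under an exchangeable, nontrivial $P$. Let $\rho_j$ be the spherical law given by Lemma 1 for the full model at sample size $j$. Fix $\mathbf t\ne\mathbf 0$ and put

$$\xi_i=\mathbf t^T\mathbf x_i,\qquad s_j=\mathbf t^T\mathbf S_j\mathbf t,\qquad V_j=\frac{s_j}{s_{j+1}}=\frac1{1+Z_j^2}.$$

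Here $Z_j$ is the projection of $\mathbf z_j$ on an $\mathcal F_j$-measurable unit vector. By Lemma 1, $Z_j^2$ is independent of $\mathcal F_j$ and is distributed as a squared coordinate of $\rho_j$. Consequently $V_j,V_{j+1},\dots$ are independent, and they are jointly independent of $\mathcal F_j$.

Since $p\ge2$, a coordinate of a uniform unit vector has a positive continuous density at zero. So for each $j$,

$$\liminf_{\varepsilon\downarrow0}\ \varepsilon^{-1}P(|Z_j|\le\varepsilon)>0.\tag{A.1}$$

In particular, 1 is in the support of $V_j$. The moments $M_j(k)=\mathbb EV_j^k$ therefore satisfy

$$M_j(k+1)/M_j(k)\to1\qquad(k\to\infty).\tag{A.2}$$

Steps 1–4 below identify $\rho_j$. They extract gamma laws from independent ratios, in the spirit of Lukacs (1955). Step 5 proves (a). Steps 6 and 7 recover the signs that Lemma 1 leaves undetermined and prove (b).

### Step 1: A Quadratic Identity

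We first show that $P(\xi_{m+1}\ne\xi_{m+2})>0$. Otherwise, direct calculation gives

$$Z_{m+1}^2=\frac m{m+2}\,\frac{Z_m^2}{1+Z_m^2}.$$

Independence then makes $Z_m^2$ constant, and (A.1) makes it zero. Thus $\rho_m$ is a point mass at zero, contrary to nontriviality.

Let $N\ge m+2$, and let $k\ge0$ be an integer. We have $js_j=\sum_{i<l\le j}(\xi_i-\xi_l)^2$, and $s_N$ is symmetric in the rows. For $m\le j\le N$, exchangeability therefore gives

$$j\,\mathbb E[s_js_N^{-k-1}]=C_0+C_1(j-m)+C_2\binom{j-m}2,$$

where the constants do not depend on $j$ and

$$C_2=\mathbb E[(\xi_{m+1}-\xi_{m+2})^2s_N^{-k-1}]>0.$$

All the integrands are bounded, because $(\xi_i-\xi_l)^2\le2s_N$ and $s_N\ge s_m>0$. On the other hand, independence gives

$$\mathbb E[s_js_N^{-k-1}]=s_m^{-k}\prod_{i=m}^{j-1}M_i(k)\prod_{i=j}^{N-1}M_i(k+1).$$

Divide by the value at $j=m$. Since $N$ is arbitrary, $j\prod_{i=m}^{j-1}\{M_i(k)/M_i(k+1)\}$ is a quadratic in $j\ge m$ with positive leading coefficient. Hence there are constants $A_k$ and $B_k$ such that

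$$\frac{M_j(k+1)}{M_j(k)}=\frac{Q_j(k)}{Q_{j+1}(k)},\qquad Q_j(k)=j+A_k+\frac{B_k}j>0.\tag{A.3}$$

### Step 2: Existence of Moments

By (A.3),

$$\mathbb E(s_j/s_N)^k=\prod_{l=0}^{k-1}\frac{Q_j(l)}{Q_N(l)}.$$

Thus $Q_N(0)s_j/s_N$, $N\ge j$, is a martingale bounded in every $L^k$. Its limit $W_j$ satisfies

$$\mathbb EW_j^k=\prod_{l=0}^{k-1}Q_j(l).\tag{A.4}$$

The event $\{W_j>0\}$ has positive probability and is a tail event of the $V_i$, so it has probability one. Therefore $s_N/N\to\sigma^2\in(0,\infty)$ almost surely, and $W_j=s_j/\sigma^2$. Also $W_j=V_jW_{j+1}$, with independent factors.

By de Finetti's theorem, the rows after the $m$th are iid given a random distribution $G$. The inequality

$$2s_N\ge\sum_{i\le(N-m)/2}(\xi_{m+2i}-\xi_{m+2i-1})^2$$

and the strong law show that $\xi_{m+1}$ has finite variance given $G$. This variance must be $\sigma^2$. Let $\eta$ be the conditional mean, and put $e_i=(\xi_i-\eta)/\sigma$ for all $i\ge1$ and $D=\sum_{i\le m}e_i$. Then

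$$\Delta_j:=W_{j+1}-W_j=\frac{T_j^2}{j(j+1)},\qquad T_j=je_{j+1}-D-\sum_{i=m+1}^je_i.\tag{A.5}$$

Now $\Delta_j\le j^{-1}\sum_{i\le j}(e_{j+1}-e_i)^2$. By exchangeability, each squared difference has the law of a variable bounded by $2W_{m+2}$. Hence $\sup_j\mathbb E\Delta_j^k<\infty$. Since $\Delta_j=(1-V_j)W_{j+1}$ with independent factors, (A.4) yields

$$\mathbb E(1-V_j)^k=O(j^{-k})\qquad(j\to\infty).\tag{A.6}$$

### Step 3: Gamma Laws

Expand $M_j(k)$ binomially in $1-V_j$ and take logarithms. By (A.6), for each $L$ we obtain

$$\log M_j(k)=P_{jL}(k)+O(j^{-L-1})$$

for every fixed $k$, where $P_{jL}$ is a polynomial of degree at most $L$. The $(L+1)$th difference of $\log M_j(k)$ in $k$ is therefore $O(j^{-L-1})$. By (A.3), the first difference is

$$\log\frac j{j+1}+\frac{A_k}{j(j+1)}+\frac{2B_k-A_k^2}{j^3}+O(j^{-4}).$$

Taking $L=2$ shows that the second difference of $A_k$ vanishes, so $A_k=A_0+\kappa k$. Taking $L=3$ then shows that the third difference of $2B_k-A_k^2$ vanishes, so $B_k$ is a polynomial in $k$.

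By (A.2) and (A.3), as $k\to\infty$,

$$1-\frac{B_k}{m(m+1)}=Q_{m+1}(k)-Q_m(k)=o(k+|B_k|).$$

Hence $B_k=o(k)$, and so $B_k$ is a constant $B$. Positivity of $Q_j(k)$ gives $\kappa\ge0$. If $\kappa=0$, then (A.2) and (A.3) would make $Q_j(0)$ constant in $j$, which is impossible. Thus $\kappa>0$.

Put $\omega_j=Q_j(0)/\kappa$ and

$$\delta_j=\omega_{j+1}-\omega_j=\frac1\kappa\Big\{1-\frac B{j(j+1)}\Big\},$$

which is positive for large $j$. Gamma and beta laws are determined by their moments. With gamma laws indexed by shape and scale, (A.3) and (A.4) give, whenever $\delta_j>0$,

$$W_j\sim\mathrm{Gamma}(\omega_j,\kappa),\qquad V_j\sim\mathrm{Beta}(\omega_j,\delta_j),\qquad\Delta_j\sim\mathrm{Gamma}(\delta_j,\kappa).\tag{A.7}$$

### Step 4: One Degree of Freedom per Case

Since $1-V_j\le Z_j^2$, (A.1) and (A.7) give $\delta_j\le1/2$ for large $j$. We prove the reverse inequality.

By (A.5), $\Delta_j-e_{j+1}^2\to0$ in probability. Also, $\Delta_j$ is independent of $\mathcal F_n$ for $j\ge n$. For bounded Lipschitz $f$ and $A\in\mathcal F_n$, it follows that

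$$\mathbb E\big[\mathbb E\{f(e_{m+1}^2)\mid G\}1_A\big]=\lim_j\mathbb E[f(e_{j+1}^2)1_A]=P(A)\lim_j\mathbb Ef(\Delta_j).$$

Here $n$ is arbitrary, and $G$ is a function of the row sequence. Thus, almost surely, $e_{m+1}^2\mid G\sim\mathrm{Gamma}(1/\kappa,\kappa)$.

Given $G$, the density of $e_{m+1}$ is therefore at most $2f_0$, where $f_0$ is the probability density proportional to $|x|^{2/\kappa-1}e^{-x^2/\kappa}$. For large $k$ we have $f_0\in L^{k/(k-1)}$, and Young's inequality shows that its $k$-fold convolution is bounded. Conditioning on $G$ and $e_{j+1}$ in (A.5), we see that $T_j$ has a bounded density for each large $j$. Hence $P(\Delta_j\le\varepsilon^2)=O(\varepsilon)$, which requires $\delta_j\ge1/2$.

So $\delta_j=1/2$ for all large $j$, which forces $\kappa=2$ and $B=0$. For every $j\ge m$ we now have

$$\Delta_j\sim\chi^2_1,\qquad Z_j^2\overset d=\chi^2_1/\chi^2_{\nu_j},\qquad\nu_j=j+A_0>0.$$

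A spherical law is determined by one coordinate. Hence $\rho_j$ is the law of a standard normal vector divided by an independent $\chi_{\nu_j}$. Put $c=A_0-1$, so that $c>-m-1$.

### Step 5: The Law of *g*

For any nonnull model, $\mathbf z_{n\gamma}$ is the image of the full-model vector $\mathbf z_n$ under an $\mathcal F_n$-measurable matrix with orthonormal rows. Its symmetrized conditional law is therefore that of $\mathrm N(\mathbf 0,\mathbf I_{p_\gamma})/\chi_{\nu_n}$. It follows that

$$1-(\mathbf u^T\mathbf w_{n\gamma})^2\sim\mathrm{Beta}\Big(\frac{\nu_n+p_\gamma-1}2,\frac12\Big).$$

Since $\nu_n+p_\gamma-1=n+p_\gamma+c$, (4) and Lemma A.1 prove (a).

### Step 6: Normality of the Rows

By Step 4, $e_{m+1}^2\mid G\sim\chi_1^2$. The conditional characteristic function of $e_{m+1}$ is therefore $e^{-s^2/2}\{1+ih(s)\}$, where $h$ is entire, odd, and real on the real line. Its Taylor coefficients $h_l$ are bounded random variables, and $h_1=0$. The variable $D=me_{m+1}-T_m$ has all moments.

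Since $\Delta_j\sim\chi_1^2$, we have $\mathbb E\cos(sT_j)=e^{-j(j+1)s^2/2}$. By (A.5), this says that

$$\operatorname{Re}\,\mathbb E\Big[e^{-iDs+ms^2/2}\{1+ih(js)\}\{1-ih(s)\}^{j-m}\Big]=1\qquad(j\ge m).\tag{A.8}$$

All moments exist, so we may compare Taylor coefficients in $s$.

Suppose that there is a least index $l$ with $P(h_l\ne0)>0$. It is odd and at least 3. The coefficient of $s^{2l}$ in (A.8) is a polynomial in $j$ that must vanish identically. It has three kinds of terms:

- Terms not involving $h(js)$ have degree at most 2 in $j$.
- Terms involving $h(js)$ but not $h(s)$ contain only odd powers of $j$.
- The only term involving both is $(j-m)j^l\,\mathbb Eh_l^2$.

Since $l+1$ is even and at least 4, the coefficient of $j^{l+1}$ is $\mathbb Eh_l^2>0$, a contradiction. Hence $h\equiv0$ almost surely. Applying this to all nonzero rational $\mathbf t$ shows that $G=\mathrm N(\boldsymbol\eta,\boldsymbol\Sigma)$ almost surely, with $\boldsymbol\Sigma=\lim_N\mathbf S_N/N$.

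### Step 7: The Law of $(\boldsymbol\eta,\boldsymbol\Sigma)$

Under the model in (b), $\mathbf z_n$ given $\mathcal F_n$ has law $\rho_n$. The update of $\mathbf S_n$ does not depend on the sign of $\mathbf z_n$. So $(\mathbf S_j)_{j\ge n}$ has the same conditional law given $\mathcal F_n$ under $P$ as under that model. In particular, $\boldsymbol\Sigma$ has the law in (7).

The increment $\mathbf S_{n+1}-\mathbf S_n$ determines $\mathbf x_{n+1}-\bar{\mathbf x}_n$ up to sign. Given $(\mathcal F_n,\boldsymbol\Sigma)$, the symmetrized law of this vector is therefore $\mathrm N(\mathbf 0,(1+1/n)\boldsymbol\Sigma)$. Dividing its characteristic function by that of $\mathrm N(\mathbf 0,\boldsymbol\Sigma)$ shows that the symmetrized conditional law of $\boldsymbol\eta-\bar{\mathbf x}_n$ is $\mathrm N(\mathbf 0,\boldsymbol\Sigma/n)$.

Fix $\boldsymbol\Sigma$. The case $n=m$ shows that $\boldsymbol\eta$ has a density $\psi\le2$ with respect to $\mathrm N(\bar{\mathbf x}_m,\boldsymbol\Sigma/m)$. Let $\varphi$ be the $\mathrm N(\mathbf 0,\boldsymbol\Sigma/(m+1))$ density and $\Psi=\psi*\varphi$. Given $\bar{\mathbf x}_{m+1}=\mathbf y$, the density of $\boldsymbol\eta$ is $\psi(\boldsymbol\eta)\varphi(\boldsymbol\eta-\mathbf y)/\Psi(\mathbf y)$. Since $\bar{\mathbf x}_{m+1}$ has a positive density, the case $n=m+1$ gives

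$$\psi(\mathbf y+\mathbf v)+\psi(\mathbf y-\mathbf v)=2\Psi(\mathbf y)\qquad\text{for almost all }(\mathbf y,\mathbf v).\tag{A.9}$$

Convolving in $\mathbf y$ with $\varphi$ shows that $\Psi(\mathbf y+\mathbf v)+\Psi(\mathbf y-\mathbf v)$ does not depend on $\mathbf v$. The continuous function $\Psi$ is thus affine, and being bounded it is constant. By (A.9), $\psi$ is constant almost everywhere, and hence equal to 1. This proves (b). ∎

## APPENDIX B: PROOF FOR THEOREM 5

Under the null, $R_n^2\sim\mathrm{Beta}(q/2,(n-1-q)/2)$ for every design of full rank. Hence $u_n(K)=\Pr(\mathrm{BF}_n\ge K)$ does not depend on the design.

### B.1 A Series Criterion

If $\sum_nu_n(1)<\infty$, the conclusion of (a) follows from the union bound and dominated convergence.

Suppose instead that $\sum_nu_n(K)=\infty$ for every $K$. Some residue class modulo $q$ has a divergent sum for infinitely many integers $K$, and hence for all $K$. Start with a full-rank design whose size is large and lies in that class. Append successive blocks of $q$ rows, the $k$th block being $\lambda_k\mathbf I_q$.

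Let $n$ be the sample size at the end of block $k$. As $\lambda_k\to\infty$, the predictor columns divided by $\lambda_k$ tend to the indicators of the last $q$ cases. Thus

$$1-R_n^2\to\mathrm{TSS}_{n-q}/\mathrm{TSS}_n,$$

where $\mathrm{TSS}_n$ is the centered sum of squares of the first $n$ responses. These ratios are independent over blocks, because $\phi\,\mathrm{TSS}_n$ has independent chi-squared increments. The Bayes factors computed from them are therefore independent, with tail probabilities $u_n(K)$. By the second Borel–Cantelli lemma they are almost surely unbounded.

Choose the $\lambda_k$ in turn, so large that $\mathrm{BF}_n$ is within 1 of its limit with probability at least $1-2^{-k}$. The first Borel–Cantelli lemma then gives $\limsup_n\mathrm{BF}_n=\infty$ almost surely.

### B.2 Convergence of the Series

For the Zellner–Siow prior and for (9), $\mathbb Eg_n^{-q/2}=O(n^{-q/2})$. By (2),

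$$\mathrm{BF}_n\le Cn^{-q/2}(1-R_n^2)^{-(n-1)/2}$$

for large $n$. The beta integral gives $\mathbb E(1-R_n^2)^{-3(n-1)/8}\to2^q$. Markov's inequality applied to $\mathrm{BF}_n^{3/4}$ yields $u_n(1)=O(n^{-3q/8})$. This is summable for $q\ge3$, proving (a).

### B.3 Divergence of the Series

Put $v=(n-1)r$, and let $C$ denote positive constants that do not depend on $n$. Uniformly for $1\le v\le(q+3)\log n$, we have $(1+r)^{(n-1)/2}\sim e^{v/2}$. On this range and for large $n$, the null density of $v$ is at least $Cv^{q/2-1}e^{-v/2}$. For any $b\ge v$, (2) gives

$$\mathrm{BF}_n\ge C\,b^{-q/2}e^{v/2}\,\pi_n(b\le1+g\le2b).\tag{B.1}$$

For the Zellner–Siow prior and for (9), take $b=n$. The prior probability in (B.1) is then bounded below. So $\mathrm{BF}_n\ge K$ for $v$ in a unit interval starting at $q\log n+O(1)$, and

$$u_n(K)\ge C_K(\log n)^{q/2-1}n^{-q/2}.$$

The series diverges for $q\le2$, proving (b).

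The hyper-*g* and hyper-*g*/*n* densities are $\frac{a-2}2(1+g)^{-a/2}$ and $\frac{a-2}{2n}(1+g/n)^{-a/2}$. Both are at least $C/n$ for $g\le2(q+3)\log n$. Taking $b=v$ in (B.1) gives

$$\mathrm{BF}_n\ge Cn^{-1}v^{1-q/2}e^{v/2}.$$

Choose $v_n\sim2\log n$ so that the right side equals $K$ at $v=v_n$. For large $n$, $\mathrm{BF}_n\ge K$ whenever $v\in[v_n,v_n+1]$. This event has probability at least a constant multiple of $v_n^{q/2-1}e^{-v_n/2}$, so $u_n(K)\ge C_K/n$. The series diverges for every $q$, proving (c). ∎
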